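\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\av}{{\bf a}}
\newcommand{\bv}{{\bf b}}
\newcommand{\gv}{{\bf g}}
\newcommand{\sv}{{\bf s}}
\newcommand{\uv}{{\bf u}}
\newcommand{\vv}{{\bf v}}
\newcommand{\wv}{{\bf w}}
\newcommand{\xv}{{\bf x}}
\newcommand{\yv}{{\bf y}}
\newcommand{\zv}{{\bf z}}
\newcommand{\Am}{{\bf A}}
\newcommand{\Gm}{{\bf G}}
\newcommand{\Id}{{\bf I}}
\newcommand{\SNR}{{\sf SNR}}
\newcommand{\Rout}{R_\text{out}}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{An Elementary Proof of the Capacity Theorem for
Unsourced Multiuser Sparse Regression Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

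\begin{abstract}
In unsourced random access (U-RA), $K_a$ active users share one
codebook and the receiver has to find the messages they sent.
Fengler, Jung and Caire showed that on the real AWGN channel a
sparse regression code with sections of $J$ bits, concatenated
with an outer code, attains a vanishing per-user error
probability whenever $K_aR<0.5\log_2(1+K_a\SNR)$. In their limit
$K_a$ and the number of sections grow, the sum-rate and $E_b/N_0$
are fixed, and $J=\alpha\log_2K_a$ with $\alpha>1$. Their proof
rests on the replica-symmetric formula for random linear
estimation. We give a short proof of the same theorem from union
bounds, one Gaussian integral and the chi-square tail bound. It
works for every fixed outer rate in $(0,1-1/\alpha)$, meets the
power constraint exactly, and lets the number of sections grow at
any speed. Both decoding stages are exhaustive searches, and we
make no claim about low-complexity decoding.
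\end{abstract}

\section{Introduction}
In machine-type communication, an access point may serve far more
devices than are awake at any one time, and each device has little
to say. Polyanskiy \cite{Pol17} modelled this situation as
unsourced random access (U-RA). All devices use the same encoder,
the receiver returns an unordered list of messages, and
performance is measured by the probability that a given user's
message is absent from the list.

Amalladinne, Chamberland and Narayanan \cite{ACN20} proposed a
concatenated scheme for this model. An outer code turns a message
into $L$ indices of $J$ bits each, and every index selects a
column of an inner coding matrix. The receiver first estimates
which columns were used and then joins the indices into messages.
Fengler, Jung and Caire \cite{FJC20,FJC21} viewed the inner code
as a multiuser version of the sparse regression codes (SPARCs) of
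Joseph and Barron \cite{JB12}. The main theorem of \cite{FJC20}
says that such a concatenation is reliable at every sum-rate below
$0.5\log_2(1+K_a\SNR)$, in the limit of many active users $K_a$
with $J=\alpha\log_2K_a$ and $\alpha>1$.

The proof in \cite{FJC20}, and in the longer account \cite{FJC21},
starts from the replica-symmetric (RS) formula for random linear
estimation, which is itself a deep theorem \cite{RP19,BMDK20}.
After letting $L\to\infty$ at fixed $J$, it approximates the RS
potential by a scalar one, computes the limit of that potential as
$J\to\infty$, and compares the minima of the limit. A separate
analysis of the outer tree code completes the argument.

In this work we prove the theorem directly, using two
observations. First, the inner decoder may lose a vanishing
fraction of the indices, because a random outer code tolerates
this at no cost in rate. So only inner errors involving at least
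$\delta K_a$ users must be excluded, for a fixed $\delta>0$, and
the crudest union bound suffices for these. Second, the
probability that a sum of wrong columns imitates a sum of missed
columns has a bound that does not depend on the variance of the
wrong sum. Users who pick the same index therefore need no
separate treatment. The only result that we quote without proof is
the chi-square tail bound.

The tools are classical. Decoding a SPARC by least squares and
leaving a small fraction of errors to an outer code is the
strategy of \cite{JB12}. The decomposition of an error into a
missed and a false part is standard, and is used for U-RA in
\cite{Pol17}. Lemma~\ref{lem:ball} is a Gaussian form of Shannon's
spherical-cap estimate \cite{Sha59}. Bounds of this form underlie
the analysis of distance decoding by Lapidoth \cite{Lap96} and its
application to support recovery by Jin, Kim and Rao \cite{JKR11}.
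Our outer code and its decoder are those of Andreev, Rybin and
Frolov \cite[Sec.~IV]{ARF22}.

The threshold in our inner result, Theorem~\ref{thm:inner}, is
also familiar, but the closest earlier statements do not apply as
they stand. Reeves, Xu and Zadik \cite[Thm.~4]{RXZ19} analyse
least squares for binary vectors at total signal-to-noise ratio
$\gamma$. Their sufficient number of measurements carries an extra
factor $1+1/\log_2(1+\gamma/2)$, so it misses capacity at fixed
$\gamma$. The bound of \cite{Pol17} is obtained by optimizing
Chernoff and Gallager parameters and counts any repeated message
as a failure. Applied to one section, this costs
$\binom{K_a}{2}2^{-J}$, which does not vanish for $\alpha\le2$.
Scarlett and Cevher \cite{SC17} give general partial-recovery
bounds in terms of information densities, for a uniformly random
support of known size. Our contribution is a short and complete
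route to the theorem of \cite{FJC20}, for all $\alpha>1$ and every
fixed $E_b/N_0$.

\section{System model}
\label{sec:system}
We use the model of \cite{FJC20}, scaled so that the noise has
variance $N_0/2=1$. Active user $k\in[1:K_a]$ holds a message
$W_k\in[1:2^B]$ with $B=nR$. A common encoder maps it to
$\xv_k\in\RR^n$ with $\|\xv_k\|^2=nP$, and the receiver observes
\begin{equation}
\yv=\sum_{k=1}^{K_a}\xv_k+\zv,\qquad \zv\sim\mathcal N(0,\Id_n),
\end{equation}
where the noise is independent of the messages. Thus $\SNR=P$ and
$E_b/N_0=\SNR/(2R)$, and the sum-rate is $S=K_aR$. The decoder
returns a list $g(\yv)$ of at most $K_a$ messages, and the
per-user error probability is
\begin{equation}
P_e=\frac1{K_a}\sum_{k=1}^{K_a}\PP\big(W_k\notin g(\yv)\big).
\end{equation}
The distribution of the messages plays no role below. In
particular, messages may coincide.

We write $C(\gamma)=\frac12\log_2(1+\gamma)$, and $\|\cdot\|$ is
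the Euclidean norm. The tail bound we need
\cite[Example~2.11]{Wai19} states that for
$\wv\sim\mathcal N(0,\sigma^2\Id_m)$, $\sigma>0$ and
$0<\epsilon<1$,
\begin{equation}
\PP\left(\left|\frac{\|\wv\|^2}{m\sigma^2}-1\right|
\ge\epsilon\right)\le2e^{-m\epsilon^2/8}.
\label{eq:chi}
\end{equation}

\section{Coding Construction}
\label{sec:coding}
A \emph{concatenated code} in the sense of \cite{FJC20} has two
parts. The outer code is a map
\[
f=(f_1,\dots,f_L):[1:2^B]\to[1:2^J]^L,
\]
of rate $\Rout=B/(LJ)$. The inner code consists of matrices
$\Am_1,\dots,\Am_L\in\RR^{n\times2^J}$ whose columns
$\av^{(l)}_i$ satisfy $\|\av^{(l)}_i\|^2=nP/L$. User $k$ sends
\begin{equation}
\xv_k=\sum_{l=1}^L\av^{(l)}_{f_l(W_k)}.
\end{equation}
Let $s_{l,i}$ be the number of users with $f_l(W_k)=i$, and
$\sv_l=(s_{l,i})_i$. Then $\yv=\sum_l\Am_l\sv_l+\zv$. The inner
decoder estimates the supports of $\sv_1,\dots,\sv_L$, and the
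outer decoder sees only these estimates.

As in \cite{ACN20}, we give each section its own subslot. Put
\begin{equation}
m=\lfloor n/L\rfloor-1
\end{equation}
and choose $L$ disjoint subslots of $m+1$ channel uses. The outer
code will use the first $M\le2^J$ indices. Let
$\Gm\in\RR^{m\times M}$ have columns $\gv_1,\dots,\gv_M$, and set
$\gv_i=0$ for $i>M$. Call $\Gm$ \emph{admissible} if
$\|\gv_i\|^2\le nP/L$ for all $i$. In that case let $\av^{(l)}_i$
be zero outside subslot $l$ and equal to
\[
\Big(\gv_i,\ \sqrt{nP/L-\|\gv_i\|^2}\Big)
\]
inside it. (Padding by one coordinate goes back to \cite{Sha59}.)
Every column then has energy exactly $nP/L$. Different subslots
are orthogonal, so every codeword has energy exactly $nP$. The
receiver discards the last coordinate of each subslot and is left
with
\begin{equation}
\yv_l=\Gm\sv_l+\zv_l,\qquad \zv_l\sim\mathcal N(0,\Id_m),
\label{eq:subslot}
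\end{equation}
for $l\in[1:L]$, where $\sv_l$ is now regarded as a vector of
length $M$.

\section{Main Result}
The following is Theorem~1 of \cite{FJC20}. There the outer rate
is chosen inside the proof, close to $1-1/\alpha$. Here it can be
prescribed.

\begin{theorem}
\label{thm:conc}
Let $n,L,J,K_a\to\infty$ and $R,\SNR\to0$, with $E_b/N_0$ and
$S=K_aR>0$ fixed and $J=\alpha\log_2K_a$ for some $\alpha>1$.
Suppose that
\begin{equation}
S<\tfrac12\log_2(1+K_a\SNR).
\label{eq:capacity}
\end{equation}
Then, for every fixed outer rate $0<\Rout<1-1/\alpha$, there are
concatenated codes and two-stage decoders as in
Section~\ref{sec:coding} with $P_e\to0$.
\end{theorem}

The right side of \eqref{eq:capacity} is a constant, because
$K_a\SNR=2SE_b/N_0$. To allow for rounding, the ``fixed''
quantities and the ratio $J/\log_2K_a$ need only converge to the
stated values. No order of limits is imposed: $L$ and $K_a$ may
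grow at any relative speed, with $B\sim\Rout LJ$ and
$n\sim K_aB/S$.

The theorem follows from a statement about a single subslot. Let
$\Sigma$ be the set of vectors of $M$ nonnegative integers with
sum $K$. Given $\Gm$ and an observation $\yv\in\RR^m$, the
least-squares estimate is
\begin{equation}
\hat\sv=\argmin_{\sv'\in\Sigma}\|\yv-\Gm\sv'\|,
\label{eq:ls}
\end{equation}
with ties broken lexicographically.

\begin{theorem}
\label{thm:inner}
Fix $\gamma>0$, and let $K,M,m\to\infty$ with $M/K\to\infty$ and
\begin{equation}
\limsup\frac{K\log_2(M/K)}{m}<C(\gamma).
\label{eq:inner}
\end{equation}
Let $\Gm\in\RR^{m\times M}$ have iid $\mathcal N(0,\gamma/K)$
entries, and let $\yv=\Gm\sv+\zv$, where
$\zv\sim\mathcal N(0,\Id_m)$ is independent of $\Gm$. Then
\begin{equation}
\Delta:=\max_{\sv\in\Sigma}\frac1K\,\EE\|\hat\sv-\sv\|_1\to0.
\end{equation}
\end{theorem}

\begin{remark}
Theorem~\ref{thm:inner} also covers the dense inner matrix of
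\cite{FJC20}, which has iid $\mathcal N(0,P/L)$ entries. Fix
$\gamma=K_a\SNR$ and the inner sum-rate $S_\text{in}=K_aLJ/n$, and
take $(K,M,m)=(K_aL,L2^J,n)$. Then \eqref{eq:inner} becomes
$S_\text{in}(1-1/\alpha)<C(\gamma)$. Under this condition least
squares gets $o(K_aL)$ entries of the support indicator wrong in
expectation. So does the symbol-by-symbol MAP detector, which
minimizes that expectation. This recovers the optimal-decoding
threshold of \cite[Thm.~2]{FJC20}, with reliability understood in
this sense.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:conc}]
\emph{Parameters.} Choose $\gamma<2SE_b/N_0$ with $S<C(\gamma)$.
Then choose $\kappa>1$ and $\theta\in(0,1)$ such that
\[
\kappa S<C(\gamma),\quad \kappa\Rout<1-1/\alpha,\quad
(1-\theta)\kappa>1.
\]
Put $M=\lceil K_a2^{\kappa B/L}\rceil$. Since $B/L=\Rout J$, we
have $M\le2^J$ eventually, and
\begin{equation}
\log_2(M/K_a)\sim\kappa B/L\to\infty.
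\label{eq:M}
\end{equation}
Since $n/L=\Rout J/R$, we have $m\sim n/L$ and $m/J\to\infty$.
Hence $K_a\log_2(M/K_a)/m\to\kappa S<C(\gamma)$, and
Theorem~\ref{thm:inner} applies with $K=K_a$.

\emph{Code and decoder.} Draw $\Gm$ as in Theorem~\ref{thm:inner}.
Independently, draw all the symbols $f_l(W)$ iid and uniformly
from $[1:M]$. For now we use \eqref{eq:subslot} as the channel,
whether or not $\Gm$ is admissible. The inner decoder applies
\eqref{eq:ls} to $\yv_l$ and passes on the support $\mathcal L_l$
of $\hat\sv_l$, which has at most $K_a$ elements. The outer
decoder \emph{accepts} a message $W$ if $f_l(W)\in\mathcal L_l$
for at least $(1-\theta)L$ values of $l$. It returns the accepted
messages if there are at most $K_a$ of them, and the empty list
otherwise. Thus $W_k\in g(\yv)$ unless $W_k$ is rejected or some
unsent message is accepted.

\emph{Sent messages.} The number of users with
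$f_l(W_k)\notin\mathcal L_l$ is
\[
\sum_{i:\,\hat s_{l,i}=0}s_{l,i}\le\|\hat\sv_l-\sv_l\|_1.
\]
Since $\sv_l$ is independent of $(\Gm,\zv_l)$, its expectation is
at most $\Delta K_a$. A user whose message is rejected is counted
in more than $\theta L$ of the $L$ subslots. So the expected
fraction of such users is at most $\Delta/\theta$.

\emph{Unsent messages.} Condition on $W_1,\dots,W_{K_a}$. The
outer codeword of an unsent message is independent of the lists,
so its symbols fall into them independently, each with probability
at most $K_a/M$. There are at most $2^B$ unsent messages and at
most $2^L$ sets of agreeing positions. Adding the two kinds of
error gives
\begin{equation}
\EE_{\Gm,f}[P_e]\le\frac\Delta\theta
+2^{B+L}\left(\frac{K_a}M\right)^{(1-\theta)L}.
\label{eq:total}
\end{equation}
By \eqref{eq:M} and $L=o(B)$, the last term is
$2^{-B((1-\theta)\kappa-1+o(1))}$. Both terms tend to zero.

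\emph{Power.} Fix $\epsilon\in(0,1)$ with
$(1+\epsilon)\gamma<2SE_b/N_0$. Eventually
$nP/L\ge mP\ge(1+\epsilon)m\gamma/K_a$. By \eqref{eq:chi}, $\Gm$
then fails to be admissible with probability at most
$2^{J+1}e^{-m\epsilon^2/8}\to0$. So conditioning on admissibility
eventually at most doubles the average in \eqref{eq:total}, and
there are deterministic pairs $(\Gm,f)$ with $\Gm$ admissible and
$P_e\to0$.
\end{proof}

For Theorem~\ref{thm:inner} we need to know how rarely a Gaussian
vector lands near a given point. The bound is the same for every
variance.

\begin{lemma}
\label{lem:ball}
Let $\wv\in\RR^m$ be nonzero and
$\bv\sim\mathcal N(0,\sigma^2\Id_m)$. For all $\sigma>0$ and
$r>0$,
\[
\PP\big(\|\wv-\bv\|\le r\|\wv\|\big)\le r^m.
\]
\end{lemma}

\begin{proof}
Rescale $\wv$ and $\bv$ so that $\|\wv\|^2=m$, and put
$x=1/(r^2+\sigma^2)$. In each coordinate,
\[
\EE\,e^{-(w_j-b_j)^2/(2r^2)}=r\sqrt x\,e^{-xw_j^2/2}.
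\]
By Markov's inequality the probability is at most
\[
e^{m/2}\,\EE\,e^{-\|\wv-\bv\|^2/(2r^2)}
=r^m\big(xe^{1-x}\big)^{m/2},
\]
and $xe^{1-x}\le1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:inner}]
Write $C=C(\gamma)$. Fix $\delta\in(0,1)$ and a constant $c$
strictly between the two sides of \eqref{eq:inner}. Define
$\epsilon\in(0,1)$ by
$(1+\epsilon)/(1-\epsilon)=2^{2(C-c)\delta}$. Note that
$m/K\to\infty$, by \eqref{eq:inner} and $M/K\to\infty$. Fix
$\sv\in\Sigma$. None of the bounds below depends on it.

\emph{Missed columns leave a long residual.} Let $\mathcal U$ be
the set of integer vectors $\uv$ with $0\le\uv\le\sv$
componentwise. It has $\prod_i(1+s_i)\le2^K$ elements. For
$\uv\in\mathcal U$ put $t=\|\uv\|_1$ and
\[
\wv_\uv=\zv+\Gm\uv\sim\mathcal N(0,\sigma_\uv^2\Id_m),\qquad
\sigma_\uv^2=1+\gamma\|\uv\|^2/K.
\]
Since $\|\uv\|^2\ge t$ and $t\le K$, Bernoulli's inequality gives
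\[
\sigma_\uv^2\ge1+\gamma t/K\ge(1+\gamma)^{t/K}=2^{2Ct/K}.
\]
Let $\mathcal E$ be the event that
$\|\wv_\uv\|^2/(m\sigma_\uv^2)$ lies within $\epsilon$ of $1$ for
all $\uv\in\mathcal U$, including $\uv=0$, for which
$\wv_\uv=\zv$. By \eqref{eq:chi},
$\PP(\mathcal E^c)\le2^{K+1}e^{-m\epsilon^2/8}\to0$. On
$\mathcal E$, every $\uv\in\mathcal U$ with $t\ge\delta K$
satisfies
\begin{equation}
\frac{\|\zv\|^2}{\|\wv_\uv\|^2}
\le\frac{1+\epsilon}{1-\epsilon}\,2^{-2Ct/K}\le2^{-2ct/K}.
\label{eq:long}
\end{equation}

\emph{Wrong columns cannot cancel it.} Write
$\sv-\hat\sv=\uv-\vv$, where $\uv$ and $\vv$ are nonnegative
integer vectors with disjoint supports. Then $\uv\in\mathcal U$,
and both vectors have the same sum
$T=\frac12\|\hat\sv-\sv\|_1\le K$. By \eqref{eq:ls},
\[
\|\wv_\uv-\Gm\vv\|=\|\yv-\Gm\hat\sv\|\le\|\yv-\Gm\sv\|=\|\zv\|.
\]
So if $\mathcal E$ holds and $T\ge\delta K$, then by
\eqref{eq:long}
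\begin{equation}
\|\wv_\uv-\Gm\vv\|\le2^{-ct/K}\|\wv_\uv\|
\label{eq:close}
\end{equation}
for some pair $(\uv,\vv)$ with $\uv\in\mathcal U$, disjoint
supports and a common sum $t\ge\delta K$.

For a fixed pair of this kind, $\Gm\vv$ is a centred isotropic
Gaussian vector. It is independent of $\wv_\uv$, because it is
built from other columns of $\Gm$. Lemma~\ref{lem:ball}, applied
conditionally on $\wv_\uv$, bounds the probability of
\eqref{eq:close} by $2^{-cmt/K}$. For each $\uv$, once $K\le M$,
the number of possible $\vv$ is at most
\[
\binom{M+t-1}{t}\le\left(\frac{e(M+t)}t\right)^t
\le\left(\frac{2eM}{\delta K}\right)^t.
\]
Hence each $\uv$ contributes at most $q^t$ to the union bound,
where
\[
q=\frac{2e}{\delta}\cdot\frac MK\,2^{-cm/K}.
\]
By the choice of $c$ there is an $\eta>0$ with
$cm/K\ge(1+\eta)\log_2(M/K)$ eventually. Then
$q\le(2e/\delta)(M/K)^{-\eta}\to0$, and once $q\le1$,
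\[
\PP(T\ge\delta K)\le\PP(\mathcal E^c)+(2q^\delta)^K\to0.
\]
Since $\EE\|\hat\sv-\sv\|_1/K\le2\delta+2\PP(T\ge\delta K)$, we
get $\limsup\Delta\le2\delta$. As $\delta$ was arbitrary,
$\Delta\to0$.
\end{proof}

\section{Conclusion}
The capacity theorem of \cite{FJC20} comes down to two counts.
With $M$ indices in use, least squares finds almost all the
transmitted ones if $K_a\log_2(M/K_a)$ stays a constant factor
below $(n/L)\,C(K_a\SNR)$. A random outer code joins them into
messages if $B/L$ stays a constant factor below $\log_2(M/K_a)$.
For $\Rout<1-1/\alpha$, condition \eqref{eq:capacity} leaves room
for an $M\le2^J$ that does both. The argument concerns existence
only. It does not treat the particular tree code of \cite{ACN20},
or the threshold for approximate message passing that
\cite{FJC20} derives in addition to its main theorem.

\end{document}
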